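# Leja Ordering and the Learning Coefficient of a Layered Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian learning curve of a neural network with redundant hidden units is governed by the maximum pole of a zeta function and by the order of that pole. Aoyagi and Watanabe found both numbers for the three layered tanh network with one input, one output and true function zero, by a long recursive blowing-up. In this paper, we prove their theorem, including the order of the pole, by estimating the zeta integral directly. Once the hidden units are arranged in a greedy order, the estimate reduces to integrals of one variable. No desingularization is constructed, and no candidate poles are compared.

**Key Words**

Learning coefficient, zeta function, layered neural networks, Newton polynomials, Leja ordering

## 1 Introduction

When a neural network has more hidden units than the true function requires, the true parameters form a singular set and the Fisher matrix degenerates. The dimension of the parameter space then no longer determines the Bayesian learning curve. Watanabe [1] showed that its place is taken by the maximum pole $-\lambda$ of a zeta function and by the order $\ell$ of this pole.

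A basic example is the network $\sum_{m=1}^p a_m\tanh(b_mx)$ with true function zero. Watanabe obtained the bound $\lambda\le\sqrt p/2$ by integrating over the output weights and keeping only small input weights [2]; see also [3]. Aoyagi and Watanabe [4] then determined $\lambda$ and $\ell$ exactly. They construct a desingularization by an induction on three indices which carries six statements, and afterwards compare the poles arising in all the charts. Aoyagi developed the blowing-up method further and treated more general singularities of Vandermonde matrix type [5, 6, 7].

The hard half of the theorem is the lower bound on $\lambda$, together with the upper bound on $\ell$. Kurumadani [8] recently gave a general upper bound on $\lambda$, which is sharp in this example, by working where the Vandermonde matrix of the input weights has full rank. As noted there, equality requires an analysis of the points where the rank drops. To our knowledge, the existing proofs all handle these points by recursive blowing-up. For a different model, reduced rank regression, Treisman [9] has replaced blowing-up by a direct estimate based on singular values.

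In this paper, we handle all the degenerate points with one inequality, Eq.(10) below. We show that the zeta function $J$ satisfies

$$J(-s/2)\asymp\frac1{(s_0-s)(q-s)}\quad(s\uparrow s_0),\qquad q=\lceil\sqrt p\,\rceil,\quad s_0=\frac{p+q^2-q}{2q-1}.$$

This gives $\lambda=s_0/2$. It also gives $\ell$, because $s_0=q$ exactly when $p$ is a square.

Several ingredients are borrowed. The reduction to $p$ Taylor coefficients, the substitution $b=ru$ and the triangular linear forms $c_k$ are the opening moves of [4]; we prove what we need about them. The greedy order is the Leja ordering of interpolation theory [10, 11], which amounts to pivoting in the elimination of a Vandermonde matrix [12]. The easy half of our proof follows the same idea as the bounds in [2, 8]. Our contribution is the use of the Leja ordering in Eq.(10), which, with Lemma 3, replaces both the induction and the comparison of poles in [4]. The only result on zeta functions that the proof quotes is their meromorphic continuation, which the statement of the theorem already presupposes.

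Section 2 recalls the zeta function, and section 3 estimates two elementary integrals. The theorem is stated and proved in section 4.

## 2 Bayesian learning and the zeta function

Consider a learning model with parameter $w\in\mathbb R^d$. Let $K(w)$ be the Kullback distance from the true distribution to the model, and let $\psi(w)$ be the prior density. The zeta function is

$$J(z)=\int K(w)^z\psi(w)\,dw,\qquad \operatorname{Re}z>0 .$$

**Theorem 1** (Atiyah [13])
*Let $K\ge0$ be real analytic on $\mathbb R^d$ and not identically zero, and let $\psi$ be a $C^\infty$ function with compact support. Then $J$ extends to a meromorphic function on $\mathbb C$.*

Let $-\lambda$ be the maximum pole of $J$ and $\ell$ its order. Their statistical meaning, which is not used in our proof, is given in [1]: the average normalized stochastic complexity for $n$ samples is

$$F(n)=\lambda\log n-(\ell-1)\log\log n+O(1),$$

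and the generalization error is $F(n+1)-F(n)$.

Both numbers can be read from the real axis. We write $X\lesssim Y$ if $X\le CY$ for a constant $C>0$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

**Lemma 1**
*Let $K$ and $\psi\ge0$ be as in Theorem 1, let $s_0>0$, and let $\ell$ be a positive integer. Suppose that*

$$\int K^{-s/2}\psi\,dw\asymp(s_0-s)^{-\ell}\qquad(s\uparrow s_0).$$

*Then the maximum pole of $J$ is $-s_0/2$, and its order is $\ell$.*

**Proof** Since $K$ is bounded on the support of $\psi$, dominated convergence shows that $\int K^z\psi\,dw$ is holomorphic for $\operatorname{Re}z>-s_0/2$. It therefore equals $J$ on this half plane. A meromorphic function with the assumed growth at $-s_0/2$ has a pole of order exactly $\ell$ there. Q.E.D.

## 3 Elementary integrals

Throughout, an empty product is $1$, and an integral over no variables is the value of its integrand. Both lemmas of this section use

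$$\int_{-1}^1|x-v|^{-\gamma}dx\le\frac2{1-\gamma}\qquad(v\in\mathbb R,\ 0<\gamma<1),\tag{1}$$

which holds because the left side is largest at $v=0$.

The first lemma will be applied to the output weights.

**Lemma 2**
*Let $1\le q\le p$, $0<\sigma<1$ and $s=q-1+\sigma$. For $1\le k\le q$, let $c_k$ be a linear form in $a_k,\dots,a_p$ whose coefficient of $a_k$ has absolute value $h_k>0$. Then*

$$\int_{[-1,1]^p}\Big(\max_{k\le q}|c_k|\Big)^{-s}da\le\frac{2^ps}{\sigma(1-\sigma)}\cdot\frac1{h_1\cdots h_{q-1}h_q^{\sigma}}.$$

**Proof** Fix $a_q,\dots,a_p$, which fixes $c_q$. The triangular map $(a_1,\dots,a_{q-1})\mapsto(c_1,\dots,c_{q-1})$ has Jacobian of absolute value $h_1\cdots h_{q-1}$. Enlarge the new domain to $\mathbb R^{q-1}$. From $X^{-s}=\int_X^\infty st^{-s-1}dt$ we get

$$\int_{\mathbb R^{q-1}}\Big(\max_{k\le q}|c_k|\Big)^{-s}dc_1\cdots dc_{q-1}
=\int_{|c_q|}^\infty st^{-s-1}(2t)^{q-1}dt=\frac{2^{q-1}s}{\sigma}|c_q|^{-\sigma}.$$

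By Eq.(1), $\int_{-1}^1|c_q|^{-\sigma}da_q\le2h_q^{-\sigma}/(1-\sigma)$. The remaining variables contribute $2^{p-q}$. Q.E.D.

The second lemma will be applied to the input weights. Define the odd Newton polynomials

$$P_k(x;b)=x\prod_{j=1}^{k-1}(x^2-b_j^2).$$

The polynomial $P_k$ involves only $x,b_1,\dots,b_{k-1}$, and it is homogeneous of degree $2k-1$ in these variables.

**Lemma 3**
*Let $k\ge2$, $u_1=1$ and $u_2,\dots,u_{k-1}\in[0,1]$. Then*

$$\int_0^1|P_k(x;u)|^{-1/(2k-1)}dx\le C_k,$$

*where $C_k$ depends only on $k$.*

**Proof** Let $D$ be the distance from $x\in[0,1]$ to the set $S=\{0,u_1,\dots,u_{k-1}\}$. Since $0,1\in S$, we have $x(1-x^2)\ge x(1-x)\ge D/2$. For $2\le j<k$, we have $|x^2-u_j^2|\ge(x-u_j)^2\ge D^2$. Hence $|P_k(x;u)|\ge D^{2k-3}/2$, and so

$$|P_k(x;u)|^{-1/(2k-1)}\le2\sum_{v\in S}|x-v|^{-\gamma},\qquad\gamma=\frac{2k-3}{2k-1}<1.$$

Now apply Eq.(1). Q.E.D.

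## 4 The learning curve of the three layered tanh network

Let $p\ge1$, $w=(a,b)\in\mathbb R^p\times\mathbb R^p$ and

$$f(x,w)=\sum_{m=1}^pa_m\tanh(b_mx).$$

The input $x$ is uniform on $[-1,1]$, the output is $f(x,w)$ plus standard Gaussian noise, and the true function is zero. Up to a constant factor, which affects neither poles nor orders, the Kullback distance is the real analytic function

$$K(w)=\frac12\int_{-1}^1f(x,w)^2dx .$$

The prior $\psi$ is any $C^\infty$ probability density with compact support $W$ and $\psi(0)>0$.

**Main Theorem** (Aoyagi and Watanabe [4])
*Let $i=\lfloor\sqrt p\rfloor$. The maximum pole $-\lambda$ of $J$ and its order $\ell$ are given by*

$$\lambda=\frac{p+i^2+i}{4i+2},\qquad \ell=\begin{cases}2,&i^2=p,\\1,&i^2<p.\end{cases}$$

We first fix notation. Put $q=\lceil\sqrt p\,\rceil$, and define $\theta\in(0,1]$ and $s_0\le q$ by

$$p=(q-1)^2+(2q-1)\theta,\qquad s_0=q-1+\theta=\frac{p+q^2-q}{2q-1}.\tag{2}$$

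The exponent $s$ will approach $s_0$ from below. We write

$$s=q-1+\sigma,\qquad\frac\theta2\le\sigma<\theta,\qquad\varepsilon=(2q-1)(s_0-s)>0 .$$

From now on, implied constants depend only on $p$ and $\psi$, and in particular not on $s$. Set

$$\mu_k=\sum_{m=1}^pa_mb_m^{2k-1},\qquad M=\max_{1\le k\le p}|\mu_k|,\qquad I(s)=\int_{[0,1]^p}\int_{[-1,1]^p}M^{-s}\,da\,db .$$

The next lemma is the standard reduction by Taylor expansion.

**Lemma 4** $\displaystyle\int K^{-s/2}\psi\,dw\asymp I(s)$.

**Proof** Write $\tanh x=\sum_{k\ge1}\tau_kx^{2k-1}$. The radius of convergence is $\pi/2>1$, so $\sum|\tau_k|<\infty$. The equation $\tanh'=1-\tanh^2$ gives $\tau_1=1$ and $(2k-1)\tau_k=-\sum_{j=1}^{k-1}\tau_j\tau_{k-j}$ for $k\ge2$. Hence $(-1)^{k-1}\tau_k>0$, and no $\tau_k$ vanishes. If all $|b_mx|\le1$, then

$$f(x,w)=\sum_{k\ge1}\tau_k\mu_kx^{2k-1}.\tag{3}$$

Write $\prod_m(T-b_m^2)=T^p-e_1T^{p-1}-\dots-e_p$. Then $\mu_k=e_1\mu_{k-1}+\dots+e_p\mu_{k-p}$ for $k>p$. Therefore

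$$|\mu_k|\le B^kM\quad(k\ge1),\qquad\text{provided that } B\ge\max\Big(1,\sum_j|e_j|\Big).\tag{4}$$

Near $w=0$ we may take $B=1$, so $K\lesssim M^2$ there.

Conversely, fix one $B$ valid on all of $W$, and expand $f(\delta x,w)$ by Eq.(3) for small $\delta>0$. By the equivalence of norms on a finite dimensional space, the sum of the first $p$ terms has $L^2[-1,1]$ norm at least $c\,\delta^{2p-1}M$. By Eq.(4), the rest has norm at most $C\delta^{2p+1}M$ once $B\delta^2\le1$. Here $c,C>0$ do not depend on $\delta$ or on $w\in W$. Fixing a sufficiently small $\delta$, we obtain

$$2K(w)\ge\delta\int_{-1}^1f(\delta x,w)^2dx\gtrsim M^2\qquad(w\in W).$$

Since $\psi$ is bounded and $\psi(0)>0$, the integral in the lemma lies, up to constants, between the integrals of $M^{-s}$ over a small cube and a large cube centered at $0$. Both are comparable to the integral over $[-1,1]^{2p}$, because $\mu_k(tw)=t^{2k}\mu_k(w)$. This last integral equals $2^pI(s)$, by the symmetries $(a_m,b_m)\mapsto(-a_m,-b_m)$. Q.E.D.

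We shall prove

$$I(s)\asymp\frac1{\varepsilon\,(q-s)}.\tag{5}$$

Part 1 gives the upper bound, and Part 2 gives the lower bound. Both use the coordinates

$$b=ru,\qquad u=(1,u_2,\dots,u_p),\qquad db=r^{p-1}dr\,du,\qquad du=du_2\cdots du_p .\tag{6}$$

**Proof of Main Theorem: Part 1**

### 4.1 Step 1: ordering the hidden units

Let $L$ be the set of $b\in(0,1]^p$ with distinct coordinates such that

$$|P_k(b_m;b)|\le|P_k(b_k;b)|\qquad(1\le k\le m\le p).\tag{7}$$

Any $p$ distinct numbers in $(0,1]$ can be ordered in this way: having chosen $b_1,\dots,b_{k-1}$, take as $b_k$ a remaining number which maximizes $|P_k(\,\cdot\,;b)|$. Since $M$ is invariant under permutations of the pairs $(a_m,b_m)$,

$$I(s)\le p!\int_L\int_{[-1,1]^p}M^{-s}\,da\,db .$$

### 4.2 Step 2: integrating over $a$ and $r$

For $b\in L$ and $k\le q$, put

$$c_k=\sum_{m=1}^pa_mP_k(b_m;b),\qquad h_k=|P_k(b_k;b)|>0 .$$

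Expanding $P_k$ in powers of $x$ expresses $c_k$ as a combination of $\mu_1,\dots,\mu_k$ with bounded coefficients. Hence $|c_k|\lesssim M$. Also $P_k(b_m;b)=0$ for $m<k$, so Lemma 2 applies. As $\sigma\ge\theta/2$ and $1-\sigma=q-s$, it gives

$$I(s)\lesssim\frac1{q-s}\int_L\frac{db}{h_1\cdots h_{q-1}h_q^\sigma}.\tag{8}$$

The case $k=1$ of Eq.(7) says that $b_1$ is the largest coordinate. By homogeneity, Eq.(6) therefore identifies $L$ with $(0,1]\times L_1$, where $L_1=\{u\in L:u_1=1\}$. Moreover,

$$h_k=r^{2k-1}g_k,\qquad g_k=|P_k(u_k;u)|\in(0,1],\qquad g_1=1 .$$

The power of $r$ in the denominator of Eq.(8) is $(q-1)^2+(2q-1)\sigma=p-\varepsilon$, and $g_q^\sigma\ge g_q^\theta$. Thus

$$I(s)\lesssim\frac A{q-s}\int_0^1r^{\varepsilon-1}dr=\frac A{\varepsilon\,(q-s)},\qquad A=\int_{L_1}\frac{du}{g_1\cdots g_{q-1}g_q^\theta}.\tag{9}$$

The number $A$ depends only on $p$. It remains to show that it is finite.

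### 4.3 Step 3: integrating over $u$

We share the factors $g_k$ among the $p$ hidden units. Put $k(m)=\lceil\sqrt m\,\rceil$. As $m$ runs from $1$ to $p$, this takes each value $k<q$ exactly $2k-1$ times, and by Eq.(2) it takes the value $q$ exactly $(2q-1)\theta$ times. For $m\ge2$ we have $2\le k(m)\le m$. So $g_1=1$ and Eq.(7) give, on $L_1$,

$$\frac1{g_1\cdots g_{q-1}g_q^\theta}=\prod_{m=2}^pg_{k(m)}^{-1/(2k(m)-1)}\le\prod_{m=2}^p\big|P_{k(m)}(u_m;u)\big|^{-1/(2k(m)-1)}.\tag{10}$$

Integrate the right side over the whole cube $[0,1]^{p-1}$, in the order $u_p,u_{p-1},\dots,u_2$. The factor with index $m$ involves only $u_m$ and the earlier variables $u_1,\dots,u_{k(m)-1}$. Hence, when the turn of $u_m$ comes, it is the only remaining factor which contains $u_m$. By Lemma 3, its integral is at most $C_{k(m)}$, whatever the earlier variables are. Therefore

$$A\le\prod_{m=2}^pC_{k(m)}<\infty,$$

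and Eq.(9) gives the upper bound in Eq.(5).

**Proof of Main Theorem: Part 2**

In Eq.(6), restrict $(u_2,\dots,u_p)$ to a fixed closed box of positive volume in $(0,1)^{p-1}$ on which the coordinates are distinct. On this box, the matrix $V(u)=(u_m^{2k-1})_{1\le k,m\le p}$ has determinant $\prod_mu_m\prod_{j<m}(u_m^2-u_j^2)\ne0$. By compactness, there is a constant $\eta>0$ such that $V(u)[-1,1]^p\supset[0,\eta]^p$ throughout the box.

Substitute $V(u)a=\eta y$. Then $da\asymp dy$ and $\mu_k=\eta\,r^{2k-1}y_k$, so

$$I(s)\gtrsim\int_0^1\int_{[0,1]^p}\Big(\max_{k\le p}r^{2k-1}y_k\Big)^{-s}r^{p-1}\,dy\,dr .$$

Write $t=y_q$, and keep only the region

$$0<r<t<1,\qquad y_k\le r^{2(q-k)}t\quad(k<q).$$

There the maximum equals $r^{2q-1}t$, since the terms with $k>q$ are at most $r^{2q+1}$. For fixed $r$ and $t$, the variables $y_k$ with $k\ne q$ fill a volume $r^{q(q-1)}t^{q-1}$. By Eq.(2), $p+q(q-1)-(2q-1)s=\varepsilon$. Hence

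$$I(s)\gtrsim\int_0^1\int_0^tr^{\varepsilon-1}t^{q-1-s}\,dr\,dt=\frac1{\varepsilon\,(\varepsilon+q-s)}\ge\frac1{2q\,\varepsilon\,(q-s)},$$

where the last step uses $\varepsilon\le(2q-1)(q-s)$. This proves Eq.(5).

By Lemma 4 and Eq.(5),

$$\int K^{-s/2}\psi\,dw\asymp\frac1{(s_0-s)(q-s)}\qquad(s\uparrow s_0).$$

We now apply Lemma 1.

- If $p=i^2$, then $s_0=q=i$. So $\ell=2$ and $\lambda=i/2=(p+i^2+i)/(4i+2)$.
- If $p>i^2$, then $q=i+1$ and $p<q^2$, so $s_0=(p+i^2+i)/(2i+1)<q$. So $\ell=1$ and $\lambda=s_0/2=(p+i^2+i)/(4i+2)$.

Q.E.D.

## 5 Conclusion

We have obtained the theorem of Aoyagi and Watanabe for every $p$, under its original assumptions, from one two-sided estimate. In the upper bound, each factor has a single source. The factor $1/(s_0-s)$ comes from the common scale $r$ of the input weights, and $1/(q-s)$ comes from the output weight $a_q$. The pole is double when both become singular at the same exponent.

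Every other degeneration, in which some input weights collide or become small relative to the largest, is absorbed in the finite constant $A$. The Leja ordering bounds this constant without classifying those degenerations. The argument relies on polynomials of one variable, and we make no claim about networks with several input units.

## References

[1] Watanabe, S., "Algebraic analysis for nonidentifiable learning machines," Neural Computation, 13 (4), pp. 899-933, 2001.

[2] Watanabe, S., "Learning efficiency of redundant neural networks in Bayesian estimation," IEEE Trans. on Neural Networks, 12 (6), pp. 1475-1486, 2001.

[3] Watanabe, S., "A statistical difference between single-layer learning and hierarchical learning in wide neural networks," arXiv:2607.23397, 2026.

[4] Aoyagi, M. and Watanabe, S., "Resolution of singularities and the generalization error with Bayesian estimation for layered neural network," IEICE Trans., J88-D-II (10), pp. 2112-2124, 2005.

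[5] Aoyagi, M., "Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation," International Journal of Pure and Applied Mathematics, 52 (2), pp. 177-204, 2009.

[6] Aoyagi, M., "Consideration on singularities in learning theory and the learning coefficient," Entropy, 15 (9), pp. 3714-3733, 2013.

[7] Aoyagi, M., "Learning coefficient of Vandermonde matrix-type singularities in model selection," Entropy, 21 (6), 561, 2019.

[8] Kurumadani, Y., "Upper bounds for local learning coefficients of three-layer neural networks," arXiv:2603.12785, 2026.

[9] Treisman, Z., "Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression," arXiv:2612.21638, 2026.

[10] Leja, F., "Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme," Annales Polonici Mathematici, 4, pp. 8-13, 1957.

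[11] Reichel, L., "Newton interpolation at Leja points," BIT, 30, pp. 332-346, 1990.

[12] Bos, L., De Marchi, S., Sommariva, A. and Vianello, M., "Computing multivariate Fekete and Leja points by numerical linear algebra," SIAM Journal on Numerical Analysis, 48 (5), pp. 1984-1999, 2010.

[13] Atiyah, M. F., "Resolution of singularities and division of distributions," Comm. Pure and Appl. Math., 23, pp. 145-150, 1970.
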